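\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Prb}{\mathsf{Pr}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\rk}{rk}

\begin{document}
\title{On Forward Products of Endogenous Random Stochastic Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Touri and Langbort showed that history-dependent random stochastic matrices lead to consensus if they are balanced in conditional expectation, have diagonal entries bounded away from zero, and have a connected infinite flow graph. We ask whether such matrices also mix when multiplied in the opposite order, as they are in a Markov chain or in the push-sum algorithm. For $m\ge3$ agents they need not, and we determine how much connectivity is missing. Let $\alpha$ be the balancedness coefficient and $\gamma$ the bound on the diagonal, and suppose that every cut carries a fixed amount of flow in each of a sequence of time windows of deterministic lengths $B_1\le B_2\le\cdots$. We show that the forward products of all such processes are almost surely weakly ergodic if and only if
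\[
\sum_n B_n^{-\lfloor (m-1)/2\rfloor/\theta}=\infty,\qquad\text{where }\theta=\frac{\log(1+\alpha)}{\log(1/\gamma)}.
\]
We also find the largest possible limiting rank of the products and the worst-case order of the smallest push-sum weight.
\end{abstract}

\section{Introduction}
This work concerns forward products $W(1)W(2)\cdots W(k)$ of random $m\times m$ row-stochastic matrices, where the law of each factor may depend on the earlier ones. Forward products are the transition matrices of time-varying Markov chains \cite{Hajnal,SZ} and of Markov chains in random environments \cite{Cogburn}, and they govern the push-sum algorithm for distributed averaging \cite{KDG,Benezit}. Consensus dynamics, in contrast, are governed by the backward products $W(k)\cdots W(2)W(1)$.

For backward products, a balance between the flows in the two directions across each cut makes the timing of the interactions irrelevant. This is known for deterministic models \cite{HT,BM} and independent models \cite{TN}, and Touri and Langbort \cite{TL} proved it for adapted processes that are balanced only in conditional expectation. Rates for adapted backward products with bounded intercommunication intervals are given in \cite{AT}. Forward products have been analyzed for stationary processes \cite{Benezit,GG}, hidden Markov processes \cite{GK}, and independent links whose expected graph is connected over bounded intervals \cite{RGLT}. The results that apply under arbitrary dependence \cite{RGLT,OPS} are pathwise. They need no balance, but they allow the intercommunication intervals to grow only logarithmically.

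Here we ask whether the theorem of \cite{TL} holds for forward products. To the best of our knowledge, this question has not been considered before. The answer is negative, even for three agents that gossip by tossing a fair coin. Nevertheless, for processes whose diagonal is bounded away from zero, balance in conditional expectation allows the intercommunication intervals to grow polynomially. For non-decreasing interval lengths, we give a series test that is necessary and sufficient for all such processes to be weakly ergodic, together with a corresponding test for each value of the limiting rank.

The closest result in form is due to Martin and Girard \cite{MG}. They consider deterministic continuous-time consensus with a growing ratio $r_n$ between opposite flows, and show that $\sum_n r_n^{-\lfloor m/2\rfloor}=\infty$ suffices for consensus. Their examples have one agent that alternates between two hierarchically organized groups, and our construction uses the same layout. In our setting the ratio is fixed and may equal one, and the imbalance comes from deciding when to stop. The main new ingredient is a stochastic Lyapunov function which limits what any such decisions can achieve. Its use of sorted coordinates with geometric weights follows \cite{HT,TL}.

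The paper is organized as follows. Section~\ref{sec:motivation} describes the problems behind the question. Section~\ref{sec:results} gives the setting and the main results, and Section~\ref{sec:proof} proves them. Section~\ref{sec:implications}, which can be read before the proofs, returns to the motivating problems. Section~\ref{sec:conclusion} concludes.

\section{Motivation}\label{sec:motivation}
Throughout, $[m]=\{1,\dots,m\}$ with $m\ge2$, and
\[
\Phi(s,t)=W(s+1)W(s+2)\cdots W(t),\qquad \Phi(s,s)=I.
\]

\subsection{Markov Chains in an Endogenous Environment}
Given the environment $\{W(k)\}$, let a particle on $[m]$ make its $k$th move according to $W(k)$. The environment may react to its own history, but it does not observe the particle. Row $i$ of $\Phi(s,t)$ is the law at time $t$ of a particle that was at $i$ at time $s$. One would like to know whether the particle forgets where it started.

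For independent matrices, reversing a finite stretch of the sequence preserves balance in expectation, so estimates for finite backward products carry over to forward products. For an adapted process, the reversal conditions on the future and can destroy the balance.

\subsection{Push-Sum with History-Dependent Scheduling}
In the push-sum algorithm \cite{KDG,Benezit}, agent $i$ holds a value $x_i(k)$ and a weight $y_i(k)$, and passes the fraction $W_{ij}(k+1)$ of both to agent $j$. In terms of row vectors,
\begin{equation}\label{eq:pushsum}
x(k)=x(0)\Phi(0,k),\qquad y(k)=\one^T\Phi(0,k).
\end{equation}
Agent $i$ estimates $\bar x=\frac1m\sum_jx_j(0)$ by $x_i(k)/y_i(k)$. The process is endogenous as soon as the agents use their current values or weights to decide when, or with whom, to communicate.

\subsection{Gossiping with a Coin}\label{sec:gossip}
Fix $\alpha\in(0,1]$ and $\gamma\in(0,1)$. For $i\ne j$, let $G_{ij}=I+(1-\gamma)e_i(e_j-e_i)^T$. Acting on row vectors, $G_{ij}$ moves the fraction $1-\gamma$ of the mass of agent $i$ to agent $j$. At each step, knowing the past, nature either idles, in which case $W(k)=I$, or picks an ordered pair $(i,j)$ and tosses a fresh coin. With probability $1/(1+\alpha)$ the coin shows heads and $W(k)=G_{ij}$. Otherwise $W(k)=G_{ji}$. We call this an \emph{$(\alpha,\gamma)$-gossip process}. Apart from the idle steps, it is an instance of the asymmetric endogenous gossiping of \cite{TL}.

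Now let $m=3$. In round $n$, nature picks $(3,1)$ until it sees $n$ heads in a row, and then does the same with $(3,2)$. Both links are used infinitely often. However, agent $3$ holds at most $\gamma^n$ of the total mass each time it changes partners. A particle placed at agent $1$ at the start of a late round is therefore likely to be there at the end of every later round, and the same holds for agent $2$. So the forward products do not mix. The rounds in this example are exponentially long, and the question is how short they can be made.

\section{Forward Products of Adapted Processes}\label{sec:results}
Let $\{W(k)\}_{k\ge1}$ be a process of $m\times m$ row-stochastic matrices adapted to a filtration $\{\F_k\}$. For $S,U\subseteq[m]$, write $W_{SU}=\sum_{i\in S}\sum_{j\in U}W_{ij}$ and $\bar S=[m]\setminus S$. The set $S$ is non-trivial if neither $S$ nor $\bar S$ is empty. The following assumptions are those of \cite{TL}.

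\begin{definition}
Let $\alpha\in(0,1]$ and $\gamma\in(0,1)$. The process is \emph{$(\alpha,\gamma)$-balanced} if, almost surely, $W_{ii}(k)\ge\gamma$ for all $i$ and $k$, and
\begin{equation}\label{eq:balanced}
\E[W_{S\bar S}(k+1)\mid\F_k]\ge\alpha\,\E[W_{\bar SS}(k+1)\mid\F_k]
\end{equation}
for all $k\ge0$ and all non-trivial $S$.
\end{definition}

Every $(\alpha,\gamma)$-gossip process is $(\alpha,\gamma)$-balanced. The two parameters enter our thresholds only through
\[
\theta=\frac{\log(1+\alpha)}{\log(1/\gamma)},\qquad\text{that is,}\qquad\gamma^{-\theta}=1+\alpha.
\]

Let $1\le B_1\le B_2\le\cdots$ be deterministic integers, and put $t_0=0$ and $t_n=B_1+\dots+B_n$. The $n$th \emph{window} consists of the steps $t_{n-1}+1,\dots,t_n$. Let $F_S(s,t)=\sum_{k=s+1}^tW_{S\bar S}(k)$.

\begin{definition}
The process is \emph{$\{B_n\}$-connected} if there is a constant $\nu>0$ such that, almost surely,
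\begin{equation}\label{eq:connected}
\E\big[\min\{1,\,F_S(t_{n-1},t_n)+F_{\bar S}(t_{n-1},t_n)\}\mid\F_{t_{n-1}}\big]\ge\nu
\end{equation}
for all $n\ge1$ and all non-trivial $S$.
\end{definition}

By the conditional Borel--Cantelli lemma, \eqref{eq:connected} makes the total flow across every cut infinite, so the infinite flow graph is connected. By \cite[Theorem~1]{TL}, the backward products of an $(\alpha,\gamma)$-balanced, $\{B_n\}$-connected process thus converge almost surely to a rank-one matrix, whatever the growth of $B_n$. We use this fact only for comparison.

Forward products generally do not converge. However, $\|v\Phi(s,t)\|_1$ is non-increasing in $t$ for every row vector $v$, so all limit points of $\Phi(s,t)$ as $t\to\infty$ have the same left kernel. We call their common rank the \emph{limiting rank} and denote it by $\rk(s)$. For non-negative row vectors $p,q$ and a stochastic matrix $P$ with rows $P_i$, define the overlap and the coefficient of ergodicity by
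\[
\ov(p,q)=\sum_i\min\{p_i,q_i\},\qquad \tau(P)=1-\min_{i,j}\ov(P_i,P_j).
\]
Recall that $\ov(pP,qP)\ge\ov(p,q)$, that $\tau$ is submultiplicative, and that $\|vP\|_1\le\tau(P)\|v\|_1$ when the entries of $v$ sum to zero. The forward products are \emph{weakly ergodic} if $\tau(\Phi(s,t))\to0$ for every $s$ or, equivalently, if $\rk(s)=1$ for every $s$.

Below, $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $m,\alpha,\gamma$, and on $\nu$ when \eqref{eq:connected} is assumed. Our main result is the following. Its case $d=2$ is the test for weak ergodicity.

\begin{theorem}\label{thm:main}
Let $\{B_n\}$ be non-decreasing, let $2\le d\le m$, and put $J=\lfloor(m-1)/d\rfloor$.
\begin{enumerate}[a.]
\item If $\sum_nB_n^{-J/\theta}=\infty$, then every $(\alpha,\gamma)$-balanced, $\{B_n\}$-connected process almost surely has $\rk(s)<d$ for all $s$. For $d=2$, moreover,
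\begin{equation}\label{eq:rate}
\E\,\tau(\Phi(0,t_n))\le C\exp\Big(-c\sum_{l=1}^nB_l^{-J/\theta}\Big).
\end{equation}
\item If $\sum_nB_n^{-J/\theta}<\infty$, then there is a $\{B_n\}$-connected $(\alpha,\gamma)$-gossip process that almost surely has $\rk(s)\ge d$ for all $s$.
\end{enumerate}
\end{theorem}

Our second result says how nearly nature can empty an agent in $N$ steps. It needs no connectivity, and shows that the worst-case order of the smallest mass is $N^{-(m-1)/\theta}$.

\begin{theorem}\label{thm:mass}
Let $p(k)=\frac1m\one^T\Phi(0,k)$ and $N\ge1$. For every $(\alpha,\gamma)$-balanced process and every $\eps\in(0,1)$,
\[
\Prb\Big(\min_{k\le N}\min_ip_i(k)<\eps^{m-1}\Big)\le CN\eps^\theta.
\]
On the other hand, some $(\alpha,\gamma)$-gossip process has $\E\min_ip_i(N)\le CN^{-(m-1)/\theta}$.
\end{theorem}

\section{Proof of the Main Theorems}\label{sec:proof}
We first construct a Lyapunov function for the small entries of a stochastic vector. We then use it to show that rows of $\Phi$ overlap. Finally, we give the strategy of nature that matches these bounds. We write $h=1-\gamma$ and $p_U=\sum_{i\in U}p_i$.

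Let $p$ be a stochastic row vector with sorted entries $p_{(1)}\ge\dots\ge p_{(m)}$, ties being broken by index. For $0\le j\le m-1$, let $S_j$ be the set of indices of the $j$ largest entries, and let
\[
T_j=p_{\bar S_j}=\min_{|U|=m-j}p_U.
\]
Thus $T_0=1$, $T_{m-1}=\min_ip_i$, and $p_{(j+1)}\ge T_j/m$. Fix $\eps\in(0,1)$; no constant below depends on it. We will show that the bounds $T_j\ge\eps^j$ persist for a time of order $\eps^{-\theta}$.

The difficulty is that $r$ heavy agents may send mass to the light agents simultaneously. Condition \eqref{eq:balanced} then permits this event to be about $r$ times rarer than in a gossip process. We account for this with an exponent that depends on $r$. For $1\le r\le m$, put
\[
\lambda_r=\lambda r+1-\lambda,\qquad\theta_r=\frac{\theta}{\lambda_r},\qquad\rho_r=\frac r\alpha\big(\gamma^{-\theta_r}-1\big).
\]
Note that $\rho_1=1$. For $\lambda=1$ and $r\ge2$ we have $\rho_r<1$, because $(1+\alpha)^{1/r}<1+\alpha/r$. By continuity, we can fix $\lambda\in(0,1)$ such that $\rho_r<1$ for $2\le r\le m$. Let $\eta=(1-\lambda)/m$. Then $1\le\lambda_r\le m$, and
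\begin{equation}\label{eq:lambda}
\lambda_r\ge(1+\eta)\lambda r,\qquad\lambda_{r_1}+\dots+\lambda_{r_q}\ge(1+\eta)\lambda_{r_1+\dots+r_q},
\end{equation}
where $q\ge2$ and $r_1+\dots+r_q\le m$. Define
\[
Y_j=\Big(\frac{\eps^j}{T_j}\Big)^\theta\quad(0\le j\le m-1),\qquad
\psi_j=\min_{0\le i<j}\Big(\frac{Y_j}{Y_i}\Big)^{1/\lambda_{j-i}}\quad(1\le j\le m-1),
\]
with $\psi_j=\infty$ if $T_j=0$. The \emph{parent} of $j$ is the smallest $i$ that attains the minimum. The choice $i=j-1$ gives
\begin{equation}\label{eq:gap}
\psi_j\le(\eps T_{j-1}/T_j)^\theta\le(m\eps L_j)^\theta,\qquad\text{where }L_j=p_{(j)}/T_j.
\end{equation}

\begin{lemma}\label{lem:parent}
Suppose that $\psi_1,\dots,\psi_j\le1$. Then $T_j\ge\eps^j$. If the parent $i$ of $j$ is not $0$, then $\psi_j\le\psi_i^{1+\eta}$.
\end{lemma}
\begin{proof}
We have $Y_j=Y_i\psi_j^{\lambda_{j-i}}\le Y_i$. By induction $Y_j\le Y_0=1$, which is the first claim. If $i\ge1$ and $l$ is the parent of $i$, then
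\[
\psi_i^{\lambda_{i-l}}=\frac{Y_j/Y_l}{Y_j/Y_i}\ge\psi_j^{\lambda_{j-l}-\lambda_{j-i}}=\psi_j^{\lambda(i-l)}.
\]
The second claim follows from $\psi_i\le1$ and the first inequality in \eqref{eq:lambda}.
\end{proof}

Define $\phi$ on $[0,\infty)$ by $\phi(0)=0$ and $\phi'(u)=1-\frac12\min\{u,1\}^\eta$. It is concave, and $\frac12\le\phi'\le1$. For $0<u\le1$ and $z\ge0$,
\begin{equation}\label{eq:phi}
\phi(uz)\le\phi(u)+u\phi'(u)(z-1)-c\,u^{1+\eta}\one_{\{z\le1/2\}}.
\end{equation}
Indeed, $\phi$ lies below its tangent at $u$, and for $z\le\frac12$ the difference at $uz$ is at least $\frac12\int_{u/2}^u(u^\eta-w^\eta)\,dw$. Our Lyapunov functions are
\[
\Psi_n(p)=\sum_{j=1}^nM^{-j}\phi(\psi_j(p)),\qquad0\le n\le m-1,
\]
where $M$ is a constant. The following drift bound is the main step of the proof.

\begin{proposition}\label{prop:drift}
There is $M\ge2$, depending only on $m,\alpha,\gamma$, with the following property. Let $\{W(k)\}$ be $(\alpha,\gamma)$-balanced, and let $p$ be an $\F_k$-measurable stochastic row vector. On the event that $\psi_1(p),\dots,\psi_n(p)\le1$,
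\[
\E[\Psi_n(pW(k+1))\mid\F_k]\le\Psi_n(p)+C\eps^\theta.
\]
\end{proposition}
\begin{proof}
Write $W=W(k+1)$, and let $\E_k$ denote expectation given $\F_k$. Let $T_j',Y_j',\psi_j'$ be the quantities associated with $p'=pW$. The sets $S_j$ always refer to $p$. They are $\F_k$-measurable, so \eqref{eq:balanced} applies to them. For $1\le j\le n$, let
\[
a_j=\frac1{T_j}\sum_{u\in S_j}\sum_{w\in\bar S_j}p_uW_{uw},\qquad v_j=\min\{1,a_j\},\qquad D_j=\psi_j^{1+\eta}v_j,
\]
and let $a_0=v_0=D_0=0$. Thus $a_j$ is the mass that enters $\bar S_j$, relative to the mass already there. Since $p'\ge\gamma p$ entrywise and $T'_j\le p'_{\bar S_j}$,
\begin{equation}\label{eq:crude}
\gamma T_j\le T_j'\le(1+a_j)T_j.
\end{equation}
We will show that, for $1\le j\le n$,
\begin{equation}\label{eq:level}
\E_k\phi(\psi_j')\le\phi(\psi_j)-c\,\E_kD_j+C\sum_{l<j}\E_kD_l+C\eps^\theta.
\end{equation}
This suffices. After multiplying by $M^{-j}$ and summing over $j$, the coefficient of $\E_kD_l$ is at most $M^{-l}(-c+C/(M-1))$, which is negative for large $M$.

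Fix $j$. Let $i$ be its parent, $r=j-i$, and $z=(T_j/T_j')^{\theta_r}$. By \eqref{eq:crude}, $z\le\gamma^{-\theta}\le2$. By Lemma~\ref{lem:parent}, $\psi_jv_i\le D_i$.

\emph{Step 1: the effect of the levels $l<j$.} We claim that
\begin{equation}\label{eq:step1}
\psi_j'\le\psi_jz+C\sum_{l<j}D_l.
\end{equation}
If $a_i\le1$, then
\[
\psi_j'\le(Y_j'/Y_i')^{1/\lambda_r}=\psi_jz\,(T_i'/T_i)^{\theta_r}\le\psi_jz(1+Cv_i)\le\psi_jz+CD_i.
\]
If $a_i>1$, let $j=j_0>j_1>\cdots$ be the chain of successive parents, which ends at $0$. Let $q\ge1$ be the first index with $a_{j_q}\le1$, and put $l=j_{q-1}$. Then $q\ge2$ and $v_l=1$. Lemma~\ref{lem:parent} gives $\psi_{j_0}\le\dots\le\psi_{j_{q-1}}=\psi_l\le1$. Hence, by \eqref{eq:lambda},
\[
\frac{Y_j}{Y_{j_q}}=\prod_{u=0}^{q-1}\psi_{j_u}^{\lambda_{j_u-j_{u+1}}}\le\psi_l^{(1+\eta)\lambda_{j-j_q}}.
\]
Using $j_q$ in the minimum that defines $\psi_j'$, and then \eqref{eq:crude}, we get $\psi_j'\le(2/\gamma)^\theta\psi_l^{1+\eta}=(2/\gamma)^\theta D_l$. This proves \eqref{eq:step1}.

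Since $\phi$ is increasing and $1$-Lipschitz, \eqref{eq:level} will follow from
\begin{equation}\label{eq:goal}
\E_k\phi(\psi_jz)\le\phi(\psi_j)-c\,\E_kD_j+C\,\E_kD_i+C\eps^\theta.
\end{equation}
Let $R\ge\gamma^{-2}$ be a large constant, to be fixed in Step~3. If $\psi_j<(mR\eps)^\theta$, then $\phi(\psi_jz)$ and $D_j$ are both at most $C\eps^\theta$, and \eqref{eq:goal} holds. So assume that $\psi_j\ge(mR\eps)^\theta$. By \eqref{eq:gap} we have $L_j\ge R$. If $i\ge1$, then $\psi_i\ge\psi_j$, so $L_i\ge R$ as well.

\emph{Step 2: the use of balancedness.} Put $S=S_j$ and
\[
\Lambda=\gamma hL_j,\qquad\hat a=\min\{a_j,\Lambda\},\qquad b=\min\{h,W_{\bar SS}\},\qquad f=\min\{1,W_{S\bar S}/h\}.
\]
Since $a_j\ge L_jW_{S\bar S}$, we have $\hat a\ge\Lambda f$. Each agent in $\bar S$ sends at most the fraction $b$ of its mass to $S$, so $p'_{\bar S}\ge(1-b+a_j)T_j$. Any other set $U$ of size $m-j$ meets $S$, so $p'_U\ge\gamma L_jT_j\ge(1+\Lambda)T_j$, where we used $\gamma^2L_j\ge1$. Together, these bounds give $T_j'\ge(1-b)(1+\hat a)T_j$. Therefore
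\begin{equation}\label{eq:z}
z\le(1+x)(1-y)\le1+x-y,
\end{equation}
where $x=(1-b)^{-\theta_r}-1$ and $y=1-(1+\hat a)^{-\theta_r}$ both lie in $[0,1]$. In particular, $y\ge\frac34$ implies $z\le\frac12$.

By convexity in $b\in[0,h]$, we have $x\le(\gamma^{-\theta_r}-1)W_{\bar SS}/h$. So \eqref{eq:balanced} gives
\[
\E_kx\le\frac{\rho_r}{rh}\,\E_kW_{S\bar S}.
\]
The $r$ rows in $S\setminus S_i$ contribute at most $\min\{rh,W_{S\bar S}\}\le rhf$ to $W_{S\bar S}$. If $i\ge1$, the rows in $S_i$ contribute at most $W_{S_i\bar S_i}\le\min\{m,a_i\}\le mv_i$, since $L_i\ge1$. Hence $\E_kx\le\rho_r\E_kf+C\,\E_kv_i$. Combining this with \eqref{eq:phi}, \eqref{eq:z} and $\psi_jv_i\le D_i$, we obtain
\[
\E_k\phi(\psi_jz)\le\phi(\psi_j)+\E_k\Gamma+C\,\E_kD_i,
\]
where
\[
\Gamma=\psi_j\phi'(\psi_j)(\rho_rf-y)-c\,\psi_j^{1+\eta}\one_{\{y\ge3/4\}}.
\]

\emph{Step 3: the pathwise bound $\Gamma\le-cD_j+C\eps^\theta$.} Put $c_1=\frac34\cdot4^{-m/\theta}$. Since $\Lambda\ge\gamma hR$, we can fix $R$ so large that $\Lambda\ge2/c_1$, and that $\Lambda^{-\theta_r}\le1-\rho_r$ whenever $r\ge2$.

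Suppose that $y<\frac34$. Then $\hat a<4^{1/\theta_r}-1<4^{m/\theta}<\Lambda$, so $\hat a=a_j$. As a function of $\hat a$, $y$ is concave, vanishes at $0$, and equals $\frac34$ at $4^{1/\theta_r}-1$. Hence $y\ge c_1a_j$, whereas $\rho_rf\le a_j/\Lambda\le c_1a_j/2$. It follows that $\Gamma\le-c_1\psi_ja_j/4\le-cD_j$.

Suppose now that $y\ge\frac34$. The second term of $\Gamma$ is then at most $-cD_j$. For the first term, concavity and $\hat a\ge\Lambda f$ give $y\ge f(1-\Lambda^{-\theta_r})$. If $r\ge2$, this makes the first term non-positive. If $r=1$, the first term is at most $\psi_j\Lambda^{-\theta}$, which is at most $(m\eps/(\gamma h))^\theta$ by \eqref{eq:gap}. This proves \eqref{eq:goal}.
\end{proof}

A row of $\Phi(s,k)$ starts as a unit vector, for which every $\psi_j$ is infinite. We therefore add the terms of the Lyapunov function one at a time, as they become small. Let $p(k)=p(s)\Phi(s,k)$, where $p(s)$ is a fixed stochastic vector, and let $\delta\in(0,1)$. Define the stopping times $\sigma_0=s$,
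\begin{align*}
\sigma_j&=\inf\{k\ge\sigma_{j-1}:\psi_j(p(k))\le\delta\}\qquad(1\le j\le m-1),\\
\zeta&=\inf\{k\ge s:\psi_j(p(k))>1\text{ for some $j\ge1$ with }\sigma_j\le k\}.
\end{align*}

\begin{lemma}\label{lem:maximal}
For an $(\alpha,\gamma)$-balanced process, $\Prb(\zeta\le s+N\mid\F_s)\le C(\delta+N\eps^\theta)$.
\end{lemma}
\begin{proof}
Let $n(k)$ be the largest $j$ with $\sigma_j\le k$, and put $Z(k)=\Psi_{n(k)}(p(k))-\delta n(k)$. Each term of $\Psi$ is at most $\delta$ at the time it is added. Hence $Z(s)\le0$ and $Z(k+1)\le\Psi_{n(k)}(p(k+1))-\delta n(k)$. By Proposition~\ref{prop:drift}, $\E[Z(k+1)\mid\F_k]\le Z(k)+C\eps^\theta$ on $\{k<\zeta\}$. Therefore
\[
\E[Z(\min\{\zeta,s+N\})\mid\F_s]\le CN\eps^\theta.
\]
The process $Z+m\delta$ is non-negative, and it is at least $M^{-m}/2$ at time $\zeta$. Markov's inequality completes the proof.
\end{proof}

Next we bring in connectivity. Call the time interval $[s,t]$ \emph{good} if
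\[
F_S(s,t)\ge\frac\alpha8\big(1+F_{\bar S}(s,t)\big)\qquad\text{for every non-trivial }S,
\]
and put $\beta=\min\{\gamma,\alpha/8\}$.

\begin{lemma}\label{lem:good}
Let the process be $(\alpha,\gamma)$-balanced and $\{B_n\}$-connected.
\begin{enumerate}[a.]
\item There is an integer $H=H(m,\alpha,\nu)$ such that, for every $n\ge0$, the interval $[t_n,t_{n+H}]$ is good with probability at least $1-\frac1{4m}$ given $\F_{t_n}$.
\item Let $[s,t]$ be good, and let $p(k)=p(s)\Phi(s,k)$ with $p(s)$ stochastic. Suppose that there are numbers $u,w>0$ and non-trivial sets $U(k)$ of a common size such that, for all $k\in[s,t]$,
\[
\min_{i\in U(k)}p_i(k)\ge u\qquad\text{and}\qquad\sum_{i\notin U(k)}p_i(k)\le w.
\]
Then $w\ge\beta u$.
\end{enumerate}
\end{lemma}
\begin{proof}
a. Fix $S$, write $F=F_S(t_n,t_{n+H})$ and $\bar F=F_{\bar S}(t_n,t_{n+H})$, and condition on $\F_{t_n}$. For $x,y\in[0,1]$ we have $e^{x-y}\le1+2x-y/2$. Apply this at each step with $x=\alpha W_{\bar SS}(k)/(4m)$ and $y=W_{S\bar S}(k)/m$. By \eqref{eq:balanced}, $\exp((\alpha\bar F/4-F)/m)$ has mean at most $1$. Also, $e^{-x}\le1-\frac12\min\{1,x\}$ for $x\ge0$, so by \eqref{eq:connected} the mean of $e^{-F-\bar F}$ is at most $(1-\nu/2)^H$. Let $A>0$ and $A'=8A/\alpha+A+2$. Outside an event of probability at most $e^{-A/m}+e^{A'}(1-\nu/2)^H$,
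\[
F\ge\alpha\bar F/4-A\qquad\text{and}\qquad F+\bar F\ge A'.
\]
If $\bar F\ge8A/\alpha+1$, the first inequality gives $F\ge\frac\alpha8(1+\bar F)$. Otherwise, the second gives $F\ge A+1\ge\frac\alpha8(1+\bar F)$. Now take a union bound over $S$, and choose first $A$ and then $H$ large.

b. Suppose that $w<\beta u$. If $k<t$ and $i\in U(k)$, then $p_i(k+1)\ge\gamma u>w$, so $i\in U(k+1)$. Hence all the sets $U(k)$ equal one set $S$, and
\[
p_{\bar S}(k+1)\ge p_{\bar S}(k)+uW_{S\bar S}(k+1)-wW_{\bar SS}(k+1).
\]
Summing over $k$ gives $w\ge uF_S(s,t)-wF_{\bar S}(s,t)$. Since the interval is good, $w\ge\alpha u/8$, which is a contradiction.
\end{proof}

For a stochastic matrix $P$, define
\[
\mu_d(P)=\min_{|U|=d}\ \max_{i,j\in U,\ i\ne j}\ov(P_i,P_j).
\]
Thus any $d$ rows of $P$ include two whose overlap is at least $\mu_d(P)$, and $\mu_2=1-\tau$.

\begin{proposition}\label{prop:block}
Let the process be $(\alpha,\gamma)$-balanced and $\{B_n\}$-connected, and let $d$ and $J$ be as in Theorem~\ref{thm:main}. Let $K=mH$, $s=t_n$, $t=t_{n+K}$ and $N=t-s$. Then
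\[
\Prb\big(\mu_d(\Phi(s,t))\ge cN^{-J/\theta}\mid\F_s\big)\ge\tfrac12.
\]
\end{proposition}
\begin{proof}
Let $I_j=[t_{n+(j-1)H},t_{n+jH}]$ for $1\le j\le m$, and put $\eps=c_0N^{-1/\theta}$. Choose first the constant $\delta$ and then the constant $c_0$ so small that the bound in Lemma~\ref{lem:maximal} is at most $\frac1{4m}$ and
\begin{equation}\label{eq:c0}
m\delta^{-m/\theta}c_0<\beta.
\end{equation}
With conditional probability at least $\frac12$, all the intervals $I_j$ are good and each of the $m$ rows of $\Phi(s,\cdot)$ has $\zeta>t$. We work on this event.

Fix a row $p(k)$. We show by induction that $\sigma_j\le t_{n+jH}$ for $0\le j\le m-1$. This is clear for $j=0$. If it holds for $j-1$ and fails for $j$, then $\psi_1,\dots,\psi_{j-1}\le1$ and $\psi_j>\delta$ throughout $I_j$. By Lemma~\ref{lem:parent}, $p_{(j)}\ge T_{j-1}/m\ge\eps^{j-1}/m$ throughout $I_j$. Since $\psi_j\le Y_j^{1/\lambda_j}$, we also have $T_j\le\delta^{-m/\theta}\eps^j$ there. In view of \eqref{eq:c0}, this contradicts Lemma~\ref{lem:good}b for the sets $S_j$ of $p(k)$.

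Lemma~\ref{lem:parent} now gives $T_J\ge\eps^J$ throughout $I_m$. So at each time in $I_m$, every row has at least $J+1$ entries that are at least $u=\eps^J/m$.

Take any $d$ rows $p^1,\dots,p^d$, and suppose that all their pairwise overlaps at time $t$ are less than $\beta u/m$. Overlaps do not decrease in time, so the same holds throughout $I_m$. The sets $U_a(k)=\{i:p^a_i(k)\ge u\}$, $1\le a\le d$, are then disjoint for each $k\in I_m$. Since $d(J+1)\ge m$, they must partition $[m]$ into sets of size exactly $J+1$. For $a\ne1$ and $i\in U_a(k)$ we have $p_i^1(k)<u\le p_i^a(k)$. Therefore
\[
\sum_{i\notin U_1(k)}p_i^1(k)\le\sum_{a=2}^d\ov(p^1(k),p^a(k))\le\frac{d-1}m\,\beta u<\beta u.
\]
This contradicts Lemma~\ref{lem:good}b. Hence $\mu_d(\Phi(s,t))\ge\beta\eps^J/m^2$.
\end{proof}

The next lemma is deterministic. For $d=2$ it is Hajnal's criterion \cite{Hajnal}. The passage to subsequential limits in its proof is classical; see \cite{Blackwell,Cohn}.

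\begin{lemma}\label{lem:rank}
For any sequence of stochastic matrices, if $\sum_l\mu_d(\Phi(s_{l-1},s_l))=\infty$ for some times $s_0<s_1<\cdots$, then $\rk(s)<d$ for every $s$.
\end{lemma}
\begin{proof}
Suppose that $\rk(s)\ge d$. Choose a subsequence $\{k_n\}$ of $\{s_l\}$ such that $\Phi(k,k_n)\to Q(k)$ for every $k$, and $Q(k_n)\to Q$. From $Q(k)=\Phi(k,k_n)Q(k_n)$ we get $Q(k)=Q(k)Q$. Hence $Q^2=Q$, and $Q$ has rank at least $d$. The rank of an idempotent matrix is the multiplicity of its eigenvalue $1$. For a stochastic matrix, this multiplicity is the number of closed communicating classes. So $Q$ has $d$ rows $i_1,\dots,i_d$ with disjoint supports.

Fix $k=k_n$, and for $1\le a\le d$ and $t\ge k$ put
\[
v^a(t)=\Big(e_{i_a}-\sum_{b\ne a}e_{i_b}\Big)^T\Phi(k,t).
\]
Write $v_+$ and $v_-$ for the positive and negative parts of a vector $v$. The mass $\|v^a_+(t)\|_1$ is non-increasing in $t$. Its limit is obtained by replacing $\Phi(k,t)$ with $Q(k)$, so it is at least $\frac12$ for every $a$ if $n$ is large enough.

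For $a\ne b$ we have $v^a+v^b\le0$, and so $v^b_+\le v^a_-$. In particular, the vectors $v^a_+$ have disjoint supports. Each has an entry of size at least $\frac1{2m}$. Take a time $s_{l-1}\ge k$, put $P=\Phi(s_{l-1},s_l)$, and apply the definition of $\mu_d(P)$ to the positions of these $d$ entries at that time. For some $a\ne b$, we obtain
\[
\|v^a_+\|_1-\|(v^aP)_+\|_1=\ov(v^a_+P,v^a_-P)\ge\ov(v^a_+P,v^b_+P)\ge\frac{\mu_d(P)}{2m}.
\]
Thus $\sum_a\|v_+^a\|_1$ decreases by at least $\mu_d(P)/(2m)$ between $s_{l-1}$ and $s_l$. This is impossible when the series diverges.
\end{proof}

It remains to describe the strategy of nature. It waits for a long run of heads, and accepts shorter runs as its deadline approaches, as in the Cayley--Moser stopping problem \cite{Moser}.

\begin{proposition}\label{prop:strategy}
Let $A\subseteq[m-1]$ be non-empty and $N\ge m^2$. There is an $(\alpha,\gamma)$-gossip rule of $N$ steps that uses only pairs in $A\cup\{m\}$, and uses each such unordered pair at least $cN$ times. There is also a random variable $\xi\ge0$, determined by the coins of these steps, such that $\E\xi\le CN^{-|A|/\theta}$ and, for every initial stochastic row vector, the final mass of agent $m$ is at most $\xi$.
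\end{proposition}
\begin{proof}
Let $\ell=\lfloor N/m^2\rfloor$. We first describe how to \emph{drain} $i$ into $j$ in $\ell$ steps, using only the pair $(i,j)$. The probability of heads is $\gamma^\theta$, so the expected waiting time for $r$ consecutive heads is $\sum_{u=1}^r\gamma^{-\theta u}$. By Markov's inequality and independent repetition, there are positive integers $n_r\le C\gamma^{-\theta r}$ such that $n_r$ tosses contain such a run with probability at least $1-\gamma/2$. Let $r_0\ge0$ be the largest integer with $n_1+\dots+n_{r_0}\le\ell/2$. Then $\gamma^{r_0}\le C\ell^{-1/\theta}$.

Nature first makes $\lceil\ell/2\rceil$ tosses and ignores their outcomes. It then runs stages $r=r_0,r_0-1,\dots,1$, where stage $r$ has at most $n_r$ tosses. As soon as a stage $r$ produces $r$ consecutive heads, nature sets $\chi=\gamma^r$ and idles for the rest of the $\ell$ steps. If no stage succeeds, it sets $\chi=1$ and idles. In either case, agent $i$ ends with at most the fraction $\chi$ of the joint mass of $i$ and $j$. Moreover,
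\[
\E\chi\le\sum_{r=0}^{r_0}\gamma^r(\gamma/2)^{r_0-r}\le2\gamma^{r_0}\le CN^{-1/\theta}.
\]

Now list $A\cup\{m\}$ as $u_0,\dots,u_n$, where $n=|A|$ and $u_n=m$. In round $l=0,\dots,n-1$, drain each of $u_{l+1},\dots,u_n$ in turn into $u_l$, and let $\chi_{l,l+1},\dots,\chi_{l,n}$ be the corresponding variables. This takes at most $m^2\ell\le N$ steps, and nature idles afterwards. Let $\omega_l$ be the mass on $\{u_l,\dots,u_n\}$ after the first $l$ rounds. Round $l$ moves mass only within this set, so $\omega_{l+1}\le\omega_l\sum_{i>l}\chi_{l,i}$. The final mass of agent $m$ is thus
\[
\omega_n\le\xi:=\prod_{l=0}^{n-1}\sum_{i>l}\chi_{l,i}.
\]
The variables $\chi_{l,i}$ are independent, so $\E\xi\le CN^{-n/\theta}$.
\end{proof}

We can now prove both theorems.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
a. Let $K$ be as in Proposition~\ref{prop:block}, and put $X_l=\mu_d(\Phi(t_{(l-1)K},t_{lK}))$. The $l$th block has at most $KB_{lK}$ steps. So, given $\F_{t_{(l-1)K}}$, we have $X_l\ge cB_{lK}^{-J/\theta}$ with probability at least $\frac12$, and hence
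\[
\E[e^{-X_l}\mid\F_{t_{(l-1)K}}]\le\exp\big(-cB_{lK}^{-J/\theta}\big).
\]
Since $\{B_n\}$ is non-decreasing, $K\sum_{1\le l\le n/K}B_{lK}^{-J/\theta}\ge\sum_{l=1}^nB_l^{-J/\theta}-K$. Therefore
\[
\E\exp\Big(-\sum_{1\le l\le n/K}X_l\Big)\le C\exp\Big(-c\sum_{l=1}^nB_l^{-J/\theta}\Big).
\]
The right side tends to zero, so $\sum_lX_l=\infty$ almost surely, and Lemma~\ref{lem:rank} applies. For $d=2$ we have $\tau(\Phi(0,t_n))\le\prod_{1\le l\le n/K}(1-X_l)$, so the same estimate gives \eqref{eq:rate}.

b. Since the series converges, $J\ge1$ and $B_n\to\infty$. Partition $[m-1]$ into sets $A_1,\dots,A_d$ of size at least $J$. In the finitely many windows with $B_n<m^3$, nature picks a uniformly random ordered pair at each step. In every other window, it applies Proposition~\ref{prop:strategy} to $A_1,\dots,A_d$ in turn, with $N=\lfloor B_n/d\rfloor$, and then idles. In these windows agent $m$ is paired with every other agent. So \eqref{eq:connected} holds in all windows with $\nu=h/m$.

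Let $\xi_{n,a}$ be the variable associated with $A_a$ in window $n$. Since $\E\xi_{n,a}\le CB_n^{-J/\theta}$, almost surely there is an $n_0$ with $B_{n_0}\ge m^3$ and $\sum_{n>n_0}\xi_{n,a}\le\frac13$ for all $a$. During its own turn, $A_a$ exchanges mass only with agent $m$, which ends the turn with mass at most $\xi_{n,a}$. During the other turns, $A_a$ is untouched. So the mass on $A_a$ falls by at most $\xi_{n,a}$ over window $n$.

Choose $i_a\in A_a$ for each $a$, and let $Q$ be a limit point of $\Phi(t_{n_0},t_n)$. The $d\times d$ matrix with entries $\sum_{j\in A_b}Q_{i_aj}$ has diagonal entries at least $\frac23$ and row sums at most $1$. It is therefore invertible, and $\rk(t_{n_0})\ge d$. Finally, every $W(k)$ is invertible, because $\det G_{ij}=\gamma$. Hence $\rk(s)$ does not depend on $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mass}]
We may assume that $\eps<\frac12$. For the uniform vector, $T_{j-1}/T_j\le2$, so $\psi_j\le(2\eps)^\theta$ by \eqref{eq:gap}. Apply Lemma~\ref{lem:maximal} with $s=0$ and $\delta=(2\eps)^\theta$. Then every $\sigma_j$ is $0$, and $\Prb(\zeta\le N)\le CN\eps^\theta$. For $k<\zeta$, Lemma~\ref{lem:parent} gives $\min_ip_i(k)=T_{m-1}\ge\eps^{m-1}$. The second assertion is trivial for $N<m^2$, and otherwise follows from Proposition~\ref{prop:strategy} with $A=[m-1]$.
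\end{proof}

\section{Implications}\label{sec:implications}
We return to the problems of Section~\ref{sec:motivation}. Here $B_n\asymp n^\kappa$ means that $\{B_n\}$ is non-decreasing and that $B_n/n^\kappa$ lies between two positive numbers. Constants may now also depend on these numbers and on $\kappa$.

\subsection{Markov Chains and Gossiping}
For $B_n\asymp n^\kappa$ with $\kappa>0$, the series in Theorem~\ref{thm:main} converges exactly when $\lfloor(m-1)/d\rfloor\ge\lfloor\theta/\kappa\rfloor+1$. This gives the following.

\begin{corollary}
Let $B_n\asymp n^\kappa$ with $\kappa>0$. The largest limiting rank that an $(\alpha,\gamma)$-balanced, $\{B_n\}$-connected process can have with positive probability is
\[
\max\Big\{1,\Big\lfloor\frac{m-1}{\lfloor\theta/\kappa\rfloor+1}\Big\rfloor\Big\}.
\]
In particular, all such processes are almost surely weakly ergodic if and only if $\kappa\lfloor(m-1)/2\rfloor\le\theta$.
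\end{corollary}

For example, suppose that $m\ge3$ agents toss a fair coin and send half of their mass, so that $\theta=1$. A window near time $k$ has length of order $k^{\kappa/(1+\kappa)}$. Thus windows of length of order $k^{1/\lceil m/2\rceil}$ guarantee mixing, and no larger exponent does. For $\kappa>1$, the forward products can have limiting rank $m-1$, although the backward products of the same matrices converge to a matrix of rank one.

The failure is not caused by a shortage of flow. In the process of Theorem~\ref{thm:main}b, the flow across every cut in window $n$ is at least $cB_n$ for all large $n$, which is the largest possible order.

\subsection{Push-Sum}
\begin{corollary}
Let $m\ge3$, $J=\lfloor(m-1)/2\rfloor$, and $B_n\asymp n^\kappa$ with $\kappa\ge0$. Consider the algorithm \eqref{eq:pushsum}.
\begin{enumerate}[a.]
\item If $\kappa<\theta/J$, then for every $(\alpha,\gamma)$-balanced, $\{B_n\}$-connected process, almost surely for all large $k$,
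\[
\max_i\Big|\frac{x_i(k)}{y_i(k)}-\bar x\Big|\le\exp\big(-ck^{(1-\kappa J/\theta)/(1+\kappa)}\big).
\]
\item If $\kappa>\theta/J$, there is a $\{B_n\}$-connected $(\alpha,\gamma)$-gossip process such that, for Lebesgue almost every $x(0)$, almost surely some agent's estimate fails to converge to $\bar x$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $v=x(0)-\bar x\one^T$, so that $x(k)-\bar xy(k)=v\Phi(0,k)$.

a. The error is at most $\|v\|_1\tau(\Phi(0,k))/\min_iy_i(k)$. By \eqref{eq:rate}, Markov's inequality and the Borel--Cantelli lemma, $\tau(\Phi(0,t_n))\le\exp(-cn^{1-\kappa J/\theta})$ for all large $n$. By Theorem~\ref{thm:mass} with $N=k$ and $\eps=k^{-3/\theta}$, and the Borel--Cantelli lemma again, $\min_iy_i(k)\ge k^{-3(m-1)/\theta}$ for all large $k$. The claim follows because $t_n\le k<t_{n+1}$ implies $n\ge ck^{1/(1+\kappa)}$ for large $k$.

b. Take the process of Theorem~\ref{thm:main}b with $d=2$, which does not depend on $x(0)$. If all estimates converge to $\bar x$, then $v\Phi(0,k)\to0$, since $y_i(k)\le m$. Almost surely $\rk(0)\ge2$, so this confines $v$ to a subspace of dimension at most $m-2$, and $x(0)$ to a proper subspace of $\mathbb{R}^m$. Fubini's theorem completes the proof.
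\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have studied forward products of adapted stochastic matrices that are balanced in conditional expectation and have diagonal entries bounded away from zero. Unlike the backward products, they are sensitive to the timing of the interactions, because nature can wait until an agent is almost empty before letting it cross a cut. A Lyapunov function for the sorted masses bounds this effect, and a gossip strategy attains the bound up to constants. For non-decreasing window lengths, this gives exact tests for weak ergodicity and for the limiting rank over the whole class.

Two questions remain open. At the critical exponent $\kappa=\theta/J$ the products are weakly ergodic, but we have not determined whether every push-sum estimate converges, since the weights may be very small. We have also not tracked the dependence of the constants on $m$, which would matter for large networks.

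\end{document}
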